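# The Price of Smoothness Constraints for Exponential Epi-Splines: Doubly Exponential Sample Sizes in Kullback-Leibler Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential epi-splines let a statistician build the known smoothness of a density into its estimate. We show that honoring such information can be extremely costly in the worst case, even when it is correct. We assume that the true density is bounded by 2 and is an exponential epi-spline of order $p\ge1$ on a uniform mesh of $[0,1]$ with $N$ cells. The loss is the Kullback-Leibler divergence from the truth to the estimate. If both are required to have $q$ continuous derivatives, $1\le q<p$, then the best estimator needs $\exp(\exp(\Theta(N)))$ observations to bring its worst-case risk down to a small multiple of $1/N$. The same holds under continuity alone when $p$ is even. Under continuity alone with $p$ odd, and under no constraint, polynomially many observations suffice. In particular, they suffice for the smooth densities once the estimator may ignore their smoothness.

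## 1 Introduction

A density estimate is usually expected to share the properties that the true density is known to have. Royset and Wets [11] turn this expectation into a general method. They write the estimate as $e^{-s}$, with $s$ piecewise polynomial on a fixed mesh, and maximize the likelihood subject to constraints that express *soft information*. Most of their experiments use quadratic pieces and impose continuous differentiability. For a true density in the family and correct constraints, their Theorem 7 and Corollary 1 state a Kullback-Leibler error of order $\nu^{-1/2}$ from $\nu$ observations. They also recommend shrinking the feasible set as long as the truth stays in it.

The constant in that error bound depends on the coefficients of the true log-density. We ask whether this dependence can be removed, by maximum likelihood or by any other method that respects the constraints, when the density is known to be bounded. The answer is decided by the smoothness constraint.

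Consider pieces of degree at most $p$ on a uniform mesh of $[0,1]$ with $N$ cells, $N$ large, and require $q$ continuous derivatives, $0\le q<p$. Suppose that $q\ge1$, or that $q=0$ and $p$ is even. We prove that every estimator with values in this family has worst-case risk, over the members bounded by 2, at least

$$\frac{c}{\log\log\nu}\qquad\text{for } N^2\le\nu\le\exp(e^{cN}).$$

On a fixed mesh, the best uniform rate is $\nu^{-a}$ with $a=e^{-\Theta(N)}$, in the sense that we give upper and lower bounds of this form. In contrast, if $q=0$ and $p$ is odd, or if the pieces are not required to join, the risk is at most a constant times a fixed power of $N/\nu$. The family with unjoined pieces contains all the others. Thus, discarding correct information reduces the sample size needed for a small multiple of $1/N$ from doubly exponential to polynomial.

The smooth families are the classical log-spline models. Stone [13] and Barron and Sheu [1] obtain polynomial rates for them when the log-density is bounded. Consistency under very general constraints is established in [12]. It is well known that Kullback-Leibler risk is delicate when likelihood ratios are unbounded, and that mixtures can then succeed where maximum likelihood fails [16, 15, 2]. The closest lower bounds that we know for all estimators confined to a parametric model are those of Hazan, Koren, and Levy [7] for logistic regression; see [6, 9] for the gains from leaving the model. Those bounds allow arbitrary data distributions and are polynomial in the radius of the parameter set. Here the model is correct, and the only restriction on the truth is a bound on the density. We are not aware of an earlier superpolynomial lower bound for log-spline models.

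Our construction draws on two older ideas. One is Birkhoff's observation that derivatives of one sign propagate and grow exponentially along a cubic spline that vanishes at its knots; see de Boor [3], and [8] for the related moment theory of splines. The other is Khachiyan's chain of inequalities $x_{j+1}\ge x_j^2$, which forces doubly exponential solutions in semidefinite programming; see [10]. We place double zeros of a nonnegative spline ever closer to the knots, which makes its growth doubly exponential. Each zero is a narrow peak of the density. The main step shows that any good estimate in the family must follow the whole chain within a factor that does not deteriorate with its length, although the last peaks are unlikely ever to be sampled.

Section 2 sets up the problem. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 draws the consequences for soft information and states what remains open.

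## 2 Exponential Epi-Spline Estimators

Fix an order $p\ge1$ and a smoothness $q\in\{-1,0,\dots,p-1\}$, where $q=-1$ means that no continuity is required. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

**Definition 1** (families and minimax risk). *Let $\mathcal F_N^{p,q}$ be the set of densities $e^{-s}$ on $[0,1]$ such that $s$ is a polynomial of degree at most $p$ on each interval $((k-1)/N,k/N)$ and is of class $C^q$. Let $\mathcal H_N^{p,q}$ consist of its members that are bounded by 2. The minimax risk is*

$$M^{p,q}(N,\nu):=\inf_{h^\nu}\ \sup_{h^0\in\mathcal H_N^{p,q}}E\{d_{KL}(h^0\|h^\nu)\},\qquad d_{KL}(h\|g):=\int h\log\frac hg.$$

*The infimum is over all estimators with values in $\mathcal F_N^{p,q}$ based on an independent sample $X^1,\dots,X^\nu$ from $h^0$.*

Thus, $\mathcal F_N^{p,q}$ consists of the densities in the class x-spl$^p(m)$ of [11], with $m$ uniform, that have the prescribed smoothness. For $q=-1$, values at mesh points play no role and are ignored.

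**Definition 2** (rigid and local pairs). *The pair $(p,q)$ is* rigid *if $q\ge1$, or if $q=0$ and $p$ is even. Otherwise it is* local.

### 2.1 Approximation Tools

The divergence is invariant under rescaling, so all proofs take place on $[0,N]$. A *cell* is an interval between consecutive integers. For a union of consecutive cells $I$, let $\mathcal S(I)$ be the space of $C^q$ functions on $I$ that are polynomials of degree at most $p$ on each cell, with supremum norm $\|\cdot\|_I$. After rescaling, $\mathcal H_N^{p,q}$ consists of the densities

$$h^0=(2/N)e^{-\sigma},\qquad \sigma\in\mathcal S([0,N]),\quad\sigma\ge0.$$

Let $\psi(t):=e^{-t}-1+t\ge0$ and

$$D_I(\sigma,u):=\int_Ie^{-\sigma}\psi(u-\sigma)=\int_I\big(e^{-u}-e^{-\sigma}+(u-\sigma)e^{-\sigma}\big).$$

We omit $I$ from $D_I$ when $I=[0,N]$. For positive densities, $d_{KL}(h\|g)=\int h\,\psi(\log(h/g))$, so $D_I$ splits the divergence into nonnegative local contributions. We use the elementary bounds

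$$|t|\le1+\psi(t),\qquad e^{-t}\le2(1+\psi(t)),\tag{1}$$

$$D_I(\sigma,u)\le\int_Ie^{-u}+\sup_I(u-\sigma)_+\int_Ie^{-\sigma}.\tag{2}$$

Let $v$ be a polynomial of degree at most $p$, and let $I'$ be a subinterval of length $w$ of a cell $I$. Equivalence of norms and scaling give

$$\|v\|_{I'}\le\frac Cw\int_{I'}|v|,\qquad\|v\|_I\le Cw^{-p}\|v\|_{I'},\qquad\|v^{(i)}\|_I\le C\|v\|_I.\tag{3}$$

By the Remez inequality, $\{x\in I:|v(x)|\le t\}$ has measure at most $C(t/\|v\|_I)^{1/p}$. Integrating this bound against $e^{-t}$ yields

$$\int_Ie^{-v}\le C\|v\|_I^{-1/p}\qquad\text{if } v\ge0\text{ on }I.\tag{4}$$

Finally, let $d:=p-q$, and let $\{\phi_i\}$ be the B-splines of degree $p$ for which every integer is a knot of multiplicity $d$. We recall their standard properties [4]. They span $\mathcal S(I)$, are nonnegative, sum to one, and have supports of length at most $p+1$. On each cell exactly $p+1$ of them, with consecutive indices, are *active*, i.e., not identically zero. These are positive inside the cell and form a basis of the polynomials there. Hence, on a cell, the norm of $\sum b_i\phi_i$ lies between $c$ times and one times the largest active $|b_i|$.

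By Marsden's identity, the coefficient of $\phi_i$ in $(x-t)^j$, $j\le p$, is $\binom pj^{-1}$ times the $j$th elementary symmetric function of the $p$ inner knots of $\phi_i$, each reduced by $t$. It is therefore nonnegative when $\phi_i$ is supported in $[t,\infty)$.

### 2.2 Maximum Likelihood with a Bounded Log-Density

Our upper bounds use the penalized form of the likelihood in [11, Proposition 2], with a bound on the log-density that the truth need not satisfy. For $R\ge0$, let $u^\nu$ be the unique solution of the strictly convex problem

$$\min\Big\{\frac1\nu\sum_{i=1}^\nu u(X^i)+\frac2N\int_0^Ne^{-u}\ \Big|\ u\in\mathcal S([0,N]),\ \|u\|_{[0,N]}\le R\Big\},$$

and set $h_R^\nu:=e^{-u^\nu}/\int_0^N e^{-u^\nu}$.

**Proposition 1** *If the true density is $h^0=(2/N)e^{-\sigma}\in\mathcal H^{p,q}_N$, then*

$$E\{d_{KL}(h^0\|h_R^\nu)\}\le\frac2N\min_{\|u\|_{[0,N]}\le R}D(\sigma,u)+CR\sqrt{N/\nu}.$$

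**Proof:** The expected objective differs from $(2/N)D(\sigma,u)$ by a term free of $u$. Minimizing over an additive constant normalizes the density, so

$$d_{KL}(h^0\|h_R^\nu)=\frac2N\min_{b\in\mathbb R}D(\sigma,u^\nu+b)\le\frac2ND(\sigma,u^\nu).$$

It therefore suffices to bound the expected supremum of $|\nu^{-1}\sum_iu(X^i)-E\{u(X^1)\}|$ over feasible $u$.

On the $k$th cell, such a $u$ is a combination of the powers $(x-k+1)^j$ with coefficients bounded by $CR$. If the cell has probability $\pi_k$, the sample mean of each power, extended by zero, has standard deviation at most $\sqrt{\pi_k/\nu}$. The conclusion follows from $\sum_k\sqrt{\pi_k}\le\sqrt N$. □

## 3 Growth, Rigidity, and Lower Bounds

In this section $(p,q)$ is rigid. Equivalently, either $d$ is even and $q\ge0$, or $d$ is odd and $q\ge1$. We let $\ell=1$ in the first case and $\ell=2$ in the second.

The *jet* of $v$ at $t$ is $J_tv:=(v^{(i)}(t)/i!)_{i=0}^q$. Inequalities between jets are componentwise, and $|y|$ is the maximum norm. We identify $y\in\mathbb R^{q+1}$ with the polynomial $\sum_iy_ix^i$.

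The first result continues a nonnegative jet across $\ell$ cells, through prescribed double zeros, and amplifies it.

**Proposition 2** *There are constants $\bar\delta>0$ and $\kappa\ge1$ with the following property. For $0<\delta\le\bar\delta$, there is a finite set $Z_\delta\subset(0,\ell)$, whose points have fractional parts in $[\delta,1/2]$, such that:*

*(i) For each $y\in\mathbb R^{q+1}$, exactly one $E_\delta y\in\mathcal S([0,\ell])$ has jet $y$ at $0$ and vanishes with its derivative on $Z_\delta$. The map $E_\delta$ is linear, and every $v\in\mathcal S([0,\ell])$ satisfies*

$$\|v\|_{[0,\ell]}\le\delta^{-\kappa}\Big(|J_0v|+\max_{z\in Z_\delta}\big(|v(z)|+|v'(z)|\big)\Big).\tag{5}$$

*(ii) If $y\ge0$ and $v=E_\delta y$, then $v\ge0$, $v(\ell)\ge cy_0/\delta$, and every component of $J_\ell v$ is at least $c\|v\|_{[0,\ell]}$.*

**Proof:** Fix a set $Z$ of $\lfloor(d-1)/2\rfloor$ points in $[1/4,1/2]$. For $\delta<1/4$, let

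$$\omega(x):=\prod_{z\in Z}(1-x/z)^2,\qquad\omega_\delta(x):=(1-x/\delta)^2\omega(x).$$

The Taylor series of $1/\omega$ at zero has nonnegative coefficients and constant term one. We write $[f]_q$ for the Taylor polynomial of $f$ of degree $q$ at zero, and use subscripts for Taylor coefficients. We consider two cases.

a) Suppose that $d$ is even, so that $\omega_\delta$ has degree $d$. Let $Z_\delta:=Z\cup\{\delta\}$. The unique solution is

$$v=\omega_\delta W,\qquad W=[y/\omega_\delta]_q.$$

If $y\ge0$, then $y/\omega_\delta$ is the product of $(1-x/\delta)^{-1}$ and a series with nonnegative coefficients. Hence, $0\le y_0=W_0\le\dots\le W_q$. In particular, $v\ge0$ and $v(1)\ge c\delta^{-2}y_0$.

b) Suppose that $d$ is odd, so that $\omega$ has degree $d-1$. Let $Z_\delta:=Z\cup\{1+\delta\}\cup(1+Z)$. The prescribed jet and zeros mean that, for $x\in[0,1]$,

$$v(x)=\omega(x)P(x),\qquad v(1+x)=\omega_\delta(x)W(x),$$

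where $P=[y/\omega]_q-\lambda x^{q+1}$ for some $\lambda\in\mathbb R$, and $\deg W\le q-1$. Let $G(x):=\omega(1+x)P(1+x)/\omega(x)$. The two pieces join in a $C^q$ manner exactly when $W=[G/(1-x/\delta)^2]_q$, i.e., when

$$W_i=\sum_{j=0}^i(i-j+1)\delta^{j-i}G_j\quad(0\le i\le q),\qquad W_q=0.\tag{6}$$

The equation $\delta^qW_q=0$ is affine in $\lambda$, and the coefficient of $\lambda$ tends to $-(q+1)\omega(1)\ne0$ as $\delta\to0$. For small $\delta$ it has a unique solution, and $|\lambda|\le C|y|$. This proves existence and uniqueness. It also gives $|G_j|\le C|y|$ for $j\le q$ and, since $q\ge1$,

$$G_0=-\frac q{q+1}\,\delta G_1+O(\delta^2|y|).\tag{7}$$

In particular, $P(1)=G_0/\omega(1)=O(\delta|y|)$.

Now let $y\ge0$, $y\ne0$. Then $P_i\ge y_i$ for $i\le q$, and so

$$(q+1)P(1)-P'(1)=\sum_{i=0}^q(q+1-i)P_i\ge|y|.$$

Consequently, $G_1=\omega(1)P'(1)+O(|P(1)|)\le-c|y|$ for small $\delta$. Substituting (7) in (6) gives

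$$W_i=\delta^{1-i}\Big(\frac{q-i}{q+1}|G_1|+O(\delta|y|)\Big),\qquad0\le i\le q-1.$$

For small $\delta$, it follows that $c\delta|y|\le W_0\le\dots\le W_{q-1}$. Thus, $v\ge0$ on $[1,2]$ and $v(2)\ge c|y|/\delta$.

Since $P(1)=W_0/\omega(1)>0$ and $P(x)/x^{q+1}$ is nonincreasing on $(0,1]$, we also have $v\ge0$ on $[0,1]$. Moreover, $\|v\|_{[0,1]}\le C|y|\le Cv(2)$.

We now finish (ii) in both cases. The last piece is $\omega_\delta W$, where the coefficients of $W$ are nonnegative and the largest one, say $W_*$, has index $p-\deg\omega_\delta$. The Taylor coefficients of $W$ at 1, up to that index, lie in $[W_*,CW_*]$. The polynomial $\delta^2\omega_\delta$ has a fixed positive leading coefficient and all its roots in $(0,1/2]$. Its Taylor coefficients at 1, up to its degree, therefore lie in $[c,C]$.

It follows that all $p+1$ Taylor coefficients of the last piece at its right endpoint are comparable to $\delta^{-2}W_*$, and so is its norm. Together with the bound on the first piece in case b), this proves (ii).

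For (5), observe that $\dim\mathcal S([0,\ell])=q+1+\ell d=q+1+2|Z_\delta|$. In a fixed basis, the map $v\mapsto(J_0v,(v(z),v'(z))_{z\in Z_\delta})$ is a square matrix with entries polynomial in $\delta$. By uniqueness, its determinant is a nonzero polynomial. For small $\delta$, the absolute value of the determinant is thus at least a fixed power of $\delta$, and Cramer's rule gives (5). □

For continuously differentiable quadratics, $Z_\delta=\{1+\delta\}$ and the amplification is explicit:

$$v(2)+\tfrac12v'(2)=\frac{(1-\delta)(2-\delta)}{\delta(1+\delta)}\big(v(0)+\tfrac12v'(0)\big).$$

We iterate the construction with $\delta$ equal to a small negative power of the current value. Set

$$\beta:=\frac1{8(\kappa+1)},\qquad\gamma:=\frac\beta{2\kappa},\qquad\theta:=1+\frac\gamma2,\qquad t_j:=1+\ell j.$$

**Definition 3** (chains). *Let $K\ge1$ be an integer and $A$ be large. Start with $\sigma(x)=Ax^p$ on $[0,1]$. For $j=0,\dots,K$, put $a_j:=\sigma(t_j)$ and extend $\sigma$ to $[t_j,t_{j+1}]$ by*

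$$\sigma(t_j+\cdot)=E_{\delta_j}(J_{t_j}\sigma),$$

*where $\delta_j=a_j^{-\gamma}$ for $j<K$. The choice $\delta_K=a_K^{-\gamma}$ defines the chain $\sigma_0$, and $\delta_K=a_K^{-\beta}$ defines the chain $\sigma_1$.*

Here and below, "$A$ large" means that $A$ exceeds a constant depending only on $p$, and in particular not on $K$. By induction, Proposition 2 and (3) show that both chains are well defined and nonnegative, that $0\le J_{t_j}\sigma$ and $|J_{t_j}\sigma|\le Ca_j$, and that $\sigma(t_{j+1})\ge ca_j^{1+\gamma}\ge a_j^\theta$. Hence,

$$a_j\ge A^{\theta^j}.\tag{8}$$

The chains agree on $[0,t_K]$. By (5), $\sigma_0(t_{K+1})\le Ca_K^{1+\beta/2}$, whereas Proposition 2(ii) gives $\sigma_1(t_{K+1})\ge ca_K^{1+\beta}$. For $A$ large, therefore,

$$\sigma_1(t_{K+1})\ge4\sigma_0(t_{K+1})\ge4a_K.\tag{9}$$

The next result is the core of the argument. Its tolerance does not depend on $K$.

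**Proposition 3** *There is a constant $\eta\in(0,1]$ such that the following holds for $A$ large, every $K\ge1$, and either chain $\sigma$. If $u\in\mathcal S([0,t_{K+1}])$ and $D_{[0,t_{K+1}]}(\sigma,u)\le\eta A^{-1/p}$, then*

$$\tfrac12\sigma(t_{K+1})\le u(t_{K+1})\le\tfrac32\sigma(t_{K+1}).$$

**Proof:** Let $v:=u-\sigma$. We prove by induction that

$$-\epsilon_jJ_{t_j}\sigma\le J_{t_j}v\le\epsilon_jJ_{t_j}\sigma,\qquad j=0,\dots,K+1,\tag{10}$$

for numbers $\epsilon_j\le1/2$.

Let $w:=A^{-1/p}$, so that $\sigma\le1$ on $[0,w]$. For each $\epsilon>0$ there is $C_\epsilon$ such that $|t|\le\epsilon+C_\epsilon\psi(t)$ for all $t$. Hence, $\int_0^w|v|\le(\epsilon+eC_\epsilon\eta)w$, and (3) gives $|J_1v|\le CA(\epsilon+eC_\epsilon\eta)$. Every component of $J_1\sigma$ is at least $A$. Choosing first $\epsilon$ and then $\eta$ small, we obtain (10) for $j=0$ with $\epsilon_0=1/4$.

Suppose that (10) holds for some $j\le K$. Let $I:=[t_j,t_{j+1}]$, $\delta:=\delta_j$, and

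$$U:=\|\sigma\|_I+\|v\|_I\ge a_j.$$

On each cell of $I$, the functions $|u'|$, $|u''|$, and $|\sigma''|$ are at most $CU$. By (1), the integral of $e^{-u}$ over such a cell is at most 4. Also, $u$ stays within one of its minimum on an interval of length $c/U$. Consequently,

$$u\ge-\log(CU)\ge-CU^{1/2}\quad\text{on }I.\tag{11}$$

Let $z\in t_j+Z_\delta$. Since $\sigma$ has a double zero at $z$, we have $\sigma\le1$ on an interval $[z,z+cU^{-1/2}]$ inside the cell of $z$. By (1), the integral of $|v|$ over this interval is at most $2e$. By (3),

$$|u(z)|=|v(z)|\le CU^{1/2}.$$

Now move from $z$ a distance $\rho:=\delta U^{-1/4}$ in the direction opposite to the sign of $u'(z)=v'(z)$. The new point lies in the same cell. Taylor's formula and (11) give

$$-CU^{1/2}\le u(z)-\rho|v'(z)|+CU\rho^2,$$

and so $|v'(z)|\le C\delta^{-1}U^{3/4}$.

Define $\bar v$ on $I$ by $\bar v(t_j+\cdot)=E_\delta(J_{t_j}v)$. The difference $v-\bar v$ has zero jet at $t_j$, and has the same values and first derivatives as $v$ on $t_j+Z_\delta$. Since $\delta^{-\kappa-1}\le a_j^{1/8}\le U^{1/8}$, inequality (5) yields

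$$\|v-\bar v\|_I\le C\delta^{-\kappa-1}U^{3/4}\le CU^{7/8}.\tag{12}$$

Next, apply Proposition 2(ii) to the two nonnegative jets $\epsilon_jJ_{t_j}\sigma\pm J_{t_j}v$. By linearity,

$$|\bar v|\le\epsilon_j\sigma\ \text{ on }I,\qquad-\epsilon_jJ_{t_{j+1}}\sigma\le J_{t_{j+1}}\bar v\le\epsilon_jJ_{t_{j+1}}\sigma.\tag{13}$$

Thus, $U\le\frac32\|\sigma\|_I+CU^{7/8}$. Since $U\ge A$ is large, $U\le2\|\sigma\|_I$.

By (12) and (3), $|J_{t_{j+1}}(v-\bar v)|\le C\|\sigma\|_I^{7/8}$, while every component of $J_{t_{j+1}}\sigma$ is at least $c\|\sigma\|_I$. In view of (13) and $\|\sigma\|_I\ge a_j$, we obtain (10) for $j+1$ with

$$\epsilon_{j+1}=\epsilon_j+Ca_j^{-1/8}.$$

By (8), the increments sum to at most $C\sum_{j\ge0}A^{-\theta^j/8}$, which is at most $1/4$ for $A$ large. This closes the induction. The first component of (10) at $j=K+1$ is the conclusion. □

We next turn the chains into two densities that are nearly indistinguishable but have no common approximation in the family.

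**Proposition 4** *There is a constant $\bar\tau\in(0,1)$ such that, for all $0<\tau\le\bar\tau$ and all integers $K\ge1$ and $N\ge4(p+3)K$, some $h_0,h_1\in\mathcal H_N^{p,q}$ satisfy*

$$\int|h_0-h_1|\le C\tau^{\theta^K}$$

*and*

$$d_{KL}(h_0\|g)+d_{KL}(h_1\|g)\ge\frac{c\tau}K\qquad\text{for every }g\in\mathcal F_N^{p,q}.$$

**Proof:** Take the chains with $A=\tau^{-p}$, and write $t:=t_{K+1}$.

We first bring each chain back to zero. Continue $\sigma_i$ beyond $t$ by the polynomial $y(x-t)$, where $y=J_t\sigma_i\ge0$. Expand this polynomial in B-splines and delete the terms supported in $[t+p+1,\infty)$. The result is unchanged on $[t,t+p+1]$, where it is at least $y_0\ge a_K$. It vanishes beyond

$$T:=t+2p+1\le(2p+6)K.$$

The retained B-splines that are active to the right of $t+p+1$ are supported in $[t,\infty)$. By Marsden's identity, their coefficients are at least $y_0$.

Each $\sigma_i$ is now a nonnegative spline on $[0,T]$ whose extension by zero is $C^q$. On every cell to the right of $t_K$, either both splines vanish identically or both have norm at least $ca_K$. By (4) and (8), on every cell $I$,

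$$\int_I|e^{-\sigma_0}-e^{-\sigma_1}|\le Ca_K^{-1/p}\le C\tau^{\theta^K}.\tag{14}$$

Let $\Sigma_i\in\mathcal S([0,N])$ consist of $n:=\lfloor N/(2T)\rfloor\ge N/(4T)$ consecutive copies of $\sigma_i$, followed by zero. Then $\zeta_i:=\int_0^Ne^{-\Sigma_i}$ lies in $[N/2,N]$, so $h_i:=e^{-\Sigma_i}/\zeta_i$ belongs to $\mathcal H_N^{p,q}$. The first claim follows from (14) and

$$\int|h_0-h_1|\le\frac2{\zeta_0}\int|e^{-\Sigma_0}-e^{-\Sigma_1}|.$$

For the second claim, let $g=e^{-u}$ and $u_i:=u-\log\zeta_i$. Then

$$d_{KL}(h_i\|g)=\zeta_i^{-1}D(\Sigma_i,u_i)\ge N^{-1}D(\Sigma_i,u_i).$$

Suppose that on the interval $I$ occupied by one copy, $D_I(\Sigma_i,u_i)\le\eta\tau$ for both $i$. Let $x\in I$ be the translate of $t$. Proposition 3 and (9) give

$$u_0(x)\le\tfrac32\sigma_0(t),\qquad u_1(x)\ge\tfrac12\sigma_1(t)\ge2\sigma_0(t).$$

Hence, $\log2\ge u_1(x)-u_0(x)\ge A/2$, which is false for $A$ large. Each of the $n$ copies therefore contributes at least $\eta\tau$ to $D(\Sigma_0,u_0)+D(\Sigma_1,u_1)$. The sum of the two divergences is at least $n\eta\tau/N\ge c\tau/K$. □

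Le Cam's two-point argument now gives the main result.

**Theorem 1** (lower bound). *Suppose that $(p,q)$ is rigid. There are constants $c>0$ and $\theta>1$ such that the following holds for all integers $\nu\ge1$, $K\ge1$, and $N\ge4(p+3)K$. For every estimator $h^\nu$ with values in $\mathcal F_N^{p,q}$, there is a true density $h^0\in\mathcal H_N^{p,q}$ under which*

$$d_{KL}(h^0\|h^\nu)\ge\frac cK\,\nu^{-\theta^{-K}}\qquad\text{with probability at least }3/8.$$

**Proof:** Apply Proposition 4 with $\tau=\tau_0\nu^{-\theta^{-K}}$, where $\tau_0:=\min\{\bar\tau,1/(2C)\}$. Then $\int|h_0-h_1|\le1/(2\nu)$. The laws $P_0$ and $P_1$ of the sample under $h_0$ and $h_1$ therefore differ by at most $1/4$ on every event.

With $c$ as in Proposition 4, the events $\Omega_i:=\{d_{KL}(h_i\|h^\nu)\ge c\tau/(2K)\}$, $i=0,1$, cover the sample space. Thus,

$$P_0(\Omega_0)+P_1(\Omega_1)\ge P_0(\Omega_0)+P_0(\Omega_1)-\tfrac14\ge\tfrac34,$$

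and one of the two terms on the left is at least $3/8$. □

## 4 Truncation and Upper Bounds

In view of Proposition 1, upper bounds reduce to approximating a nonnegative spline by one of controlled size. Simply clipping the B-spline coefficients is unsafe, because a nonnegative spline may rely on cancellation between coefficients of both signs; cf. [5]. For local pairs we instead split the spline into nonnegative pieces with small supports. For rigid pairs we look for a gap in the magnitudes of the coefficients.

**Proposition 5** *Suppose that $(p,q)$ is local, $\sigma\in\mathcal S([0,N])$ is nonnegative, and $B\ge3$. Then some $u\in\mathcal S([0,N])$ satisfies*

$$0\le u\le2B^{p+1},\qquad D(\sigma,u)\le CNB^{-1/p}.$$

**Proof:** If $q=-1$, replace $\sigma$ by $B\sigma/\|\sigma\|_I$ on each cell $I$ with $\|\sigma\|_I>B$, and apply (2) and (4).

Suppose that $q=0$ and $p$ is odd. By the theorem of Lukács [14, Theorem 1.21.1], on the cell $[k-1,k]$ we can write

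$$\sigma(x)=(k-x)V(x)^2+(x-k+1)W(x)^2,$$

with $V$ and $W$ of degree at most $(p-1)/2$. Join the second term on $[k-1,k]$ to the first term on $[k,k+1]$; both equal $\sigma(k)$ at $k$. This gives $\sigma=\sum_{k=0}^Nf_k$, where $f_k\in\mathcal S([0,N])$ is nonnegative and supported on the cells adjacent to $k$.

Let $\alpha\le\alpha'$ be the norms of $f_k$ on these cells, with $\alpha=\alpha'$ if there is only one. Set $\lambda:=B/\max\{\alpha,B\}$, and define $u_k$ as follows.

a) If $\alpha'\le B^{p+1}$, let $u_k:=f_k$.

b) If $\alpha=\alpha'>B^{p+1}$, let $u_k:=\lambda f_k$.

c) Otherwise $\alpha<\alpha'$, which forces $p\ge3$. Let $u_k:=\lambda f_k$ except on the cell with norm $\alpha'$, where we set

$$u_k(x):=\lambda\sigma(k)(1-|x-k|)+B|x-k|(1-|x-k|).$$

Each $u_k$ is a continuous spline with $0\le u_k\le B^{p+1}$. On a cell $I$ where $u_k\ne f_k$, we have $B/4\le\|u_k\|_I\le2B$, and $u_k\le f_k$ unless $\|\sigma\|_I>B^{p+1}$.

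Let $u:=\sum_ku_k$. On a cell $I$ where $u\ne\sigma$, it follows that $\|u\|_I\ge B/4$ and $u-\sigma\le4B$, with $u\le\sigma$ unless $\|\sigma\|_I>B^{p+1}$. By (2) and (4),

$$D_I(\sigma,u)\le CB^{-1/p}+CB\cdot B^{-(p+1)/p}\le CB^{-1/p}.$$

Summing over the cells completes the proof. □

**Proposition 6** *Suppose that $(p,q)$ is rigid, $\sigma\in\mathcal S([0,N])$ is nonnegative, $B\ge3$, and $K\ge1$ is an integer. Let $\mu:=p^2+p$. Then some $u\in\mathcal S([0,N])$ satisfies*

$$\|u\|_{[0,N]}\le B^{\mu^{K+1}},\qquad D(\sigma,u)\le CN\big(B^{-1/p}\log B+B/K\big).$$

*If $K\ge(p+1)N$, the second bound can be replaced by $CN/B$.*

**Proof:** Write $\sigma=\sum b_i\phi_i$ over the at most $(p+1)N$ indices active on $[0,N]$. Call $i$ *large* if $|b_i|>B$. Split the increasing sequence of large indices wherever two successive terms differ by more than $p$, and call the parts *runs*. The *span* of a run is the set of all indices from its first member to its last. The active indices of a cell meet at most one span, and if they do, they include a member of that run.

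A run is *long* if it has more than $K$ members, and *short* otherwise. The *margin* of a long run consists of the indices outside its span but within distance $p$ of it. Margin indices belong to no span.

We obtain $u$ from $\sigma$ by three changes of coefficients.

- In the span of a long run, replace $b_i$ by $\log B$.
- In the margin of a long run, replace $b_i$ by $|b_i|$.
- For each short run, choose $L=B^{\mu^j}$, $j\in\{0,\dots,K\}$, such that no member has $|b_i|\in(L,L^\mu]$. This is possible because the $K+1$ intervals are disjoint. Call the members with $|b_i|>L^\mu$ *huge*, and replace their coefficients by $L^p$.

All new coefficients are bounded by $B^{\mu^{K+1}}$ in absolute value, and hence so is $u$. The cells $I$ on which $u\ne\sigma$ are of three kinds.

a) A huge index is active. Then $u=f+L^p\chi$ on $I$, where $\chi$ is the sum of the active huge B-splines and the coefficients of $f$ are bounded by $L$. The polynomial $\chi$ can vanish on $I$ only at endpoints. At such a zero every active huge B-spline vanishes, and no other active coefficient has been lowered, so $f\ge\sigma\ge0$ there.

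Let $r(x)$ be the distance from $x$ to the nearest such zero, with $r\equiv1$ if there is none. Then $f\ge-CLr$ by (3). Up to translation there are finitely many possible $\chi$, so $\chi\ge cr^p$. Since $p\ge2$,

$$u\ge c(Lr)^p-CLr\ge Lr-C,$$

and therefore $\int_Ie^{-u}\le C/L$. Also, $u\le L^p$ and $\|\sigma\|_I\ge cL^\mu$. By (2) and (4),

$$D_I(\sigma,u)\le C/L+CL^{p-\mu/p}\le C/B.$$

b) All active indices lie in the span of a long run. Then $u=\log B$ and $\|\sigma\|_I\ge cB$, so $D_I(\sigma,u)\le CB^{-1/p}\log B$.

c) Neither a) nor b) holds. Then a margin index is active. There are at most $(p+1)N/K$ long runs, and hence at most $CN/K$ such cells. If the active indices meet the span of a long run, they all lie in that span or its margin, and $0\le u\le B$. Otherwise $\sigma\le u\le\sigma+2B$. In either case, $D_I(\sigma,u)\le1+2B$ by (2).

Summation gives the stated bound. If $K\ge(p+1)N$, there are no long runs and only a) occurs. □

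**Theorem 2** (upper bounds). *Suppose that $\nu\ge16N$.*

*(i) If $(p,q)$ is local, then $M^{p,q}(N,\nu)\le C(N/\nu)^{1/(2p^2+2p+2)}$.*

*(ii) If $(p,q)$ is rigid, then*

$$M^{p,q}(N,\nu)\le C\min\Big\{(N/\nu)^{\exp(-CN)},\ \big(\log\log(\nu/N)\big)^{-1/(p+2)}\Big\}.$$

*(iii) For every $(p,q)$, some estimator that is not confined to exponential epi-splines has risk at most $CN(\log\nu)/\nu$ throughout $\mathcal H_N^{p,q}$.*

**Proof:** Let $\xi:=\nu/N$. The uniform density has loss at most $\log2$, so in (i) and (ii) we may assume that $\xi$ exceeds any given constant.

For (i), Propositions 1 and 5 with $R=2B^{p+1}$ bound the risk by $C(B^{-1/p}+B^{p+1}\xi^{-1/2})$. Take $B=\xi^{p/(2p^2+2p+2)}$.

For (ii), use Propositions 1 and 6 with $R=\xi^{1/4}$. First take $K=(p+1)N$ and $B=R^{\mu^{-K-1}}$. If $B\ge3$, the risk is at most $C/B+C/R\le C/B$. If $B<3$, the uniform density achieves the same bound. Since $B\ge\xi^{\exp(-CN)}$, this proves the first estimate.

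Next take $K=\lfloor(\log\log\xi)/(2\log\mu)\rfloor$ and $B=K^{p/(p+1)}$. For large $\xi$, we have $B\ge3$ and

$$\mu^{K+1}\log B\le\mu\sqrt{\log\xi}\,\log K\le\log R.$$

The risk is then at most $CK^{-1/(p+1)}\log K+C\xi^{-1/4}$, which proves the second estimate.

For (iii), we use the progressive mixture rule [16, 15]. Given densities $g_1,\dots,g_n$, it averages the Bayes predictive densities under the uniform prior over the sample sizes $0,\dots,\nu$. For every $h^0$, its risk is at most $\min_jd_{KL}(h^0\|g_j)+(\log n)/(\nu+1)$.

Since $\mathcal H_N^{p,q}\subset\mathcal H_N^{p,-1}$, we may apply Proposition 5 with $q=-1$ and $B=\nu^p$. On each cell, round the coefficients of $u$ in the powers $(x-k+1)^j$ to multiples of $1/\nu$. As $u,\sigma\ge0$, this changes $D(\sigma,u)$ by at most $CN/\nu$. The number $n$ of possible rounded splines satisfies $\log n\le CN\log\nu$. After normalization, as in Proposition 1, one of the corresponding densities is within divergence $C/\nu$ of $h^0$. The mixture rule gives the conclusion. □

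## 5 Soft Information

The two theorems determine the cost of a smoothness constraint.

**Corollary 1** *Suppose that $(p,q)$ is rigid. There are positive constants $c$, $C$, and $c_0$ such that the following hold for all sufficiently large $N$.*

*(i) For $\nu\ge16N$,*

$$\frac cN\,\nu^{-\exp(-cN)}\le M^{p,q}(N,\nu)\le C(N/\nu)^{\exp(-CN)}.$$

*(ii) For $N^2\le\nu\le\exp(e^{cN})$,*

$$\frac c{\log\log\nu}\le M^{p,q}(N,\nu)\le\frac C{(\log\log\nu)^{1/(p+2)}}.$$

*(iii) The least $\nu$ with $M^{p,q}(N,\nu)\le c_0/N$ lies between $\exp(e^{cN})$ and $\exp(e^{CN})$.*

**Proof:** Theorem 1 with $K=\lfloor N/(4p+12)\rfloor$ gives the lower bound in (i), in fact for all $\nu\ge1$. For (ii), take $K=\lceil(\log\log\nu)/\log\theta\rceil$. This choice is admissible when $c$ is small and $N$ is large, and it gives $\nu^{-\theta^{-K}}\ge1/e$. The upper bounds follow from Theorem 2(ii), using $\nu/N\ge\sqrt\nu$ in (ii).

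For (iii), the lower bound in (i) is at least $c/(eN)$ when $\nu\le\exp(e^{cN})$, so we take $c_0<c/e$. The upper bound in (i) is at most $c_0/N$ once $\log(\nu/N)\ge e^{CN}\log(CN/c_0)$. Enlarging $C$ gives the conclusion. □

We close by interpreting these bounds for several kinds of soft information considered in [11].

**Smoothness.** Corollary 1 covers continuously differentiable quadratics and the usual cubic log-splines. Once $N$ exceeds a constant, Theorem 1 shows that no estimator in these families makes $\nu^{1/2}d_{KL}(h^0\|h^\nu)$ bounded in probability uniformly over $\mathcal H_N^{p,q}$. This does not conflict with rates for a fixed true density. It shows that the dependence on the true parameter in [11, Theorem 7] cannot be replaced by a bound on the density.

The same true densities belong to $\mathcal H_N^{p,-1}$. By Theorem 2(i), the estimator of Section 2.2 without the smoothness constraints reaches risk $c_0/N$ from $CN^{2p^2+2p+3}$ observations. Imposing correct information thus raises the worst-case sample size from polynomial to doubly exponential.

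**Continuity.** The effect of continuity alone depends on the parity of the order. Continuous linear and cubic epi-splines need polynomially many observations to reach risk $c_0/N$, while continuous quadratic and quartic ones need doubly exponentially many. For odd $p$, every nonnegative continuous spline is a sum of nonnegative splines supported on at most two cells, so a chain can be cut anywhere.

**Bounds on density values.** An upper bound does not help, since the densities in Theorem 1 are at most 2. A lower bound does. If $2e^{-R}\le h^0\le2$ on $[0,1]$, then Proposition 1 gives risk at most $CR\sqrt{N/\nu}$ for every $(p,q)$. The difficult densities necessarily come extremely close to zero.

**Open questions.** Our densities are multimodal, and Theorem 1 makes no claim when the truth is known to be monotone or log-concave. We have also not determined the exact power of $\log\log\nu$ in Corollary 1(ii), where the bounds have exponents $1$ and $1/(p+2)$. This gap does not affect the doubly exponential order in Corollary 1(iii).
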